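# How Many Censoring Times Does the Fine-Gray Model Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dietrich, Dobler and de Gunst (2023) justify root-$n$ wild bootstrap inference in the Fine-Gray model without modelling the censoring. They need the censoring time of every individual with a competing event. We ask what remains possible when only $m$ of these times can be looked up in a sample of size $n$. We assume $d$ continuous covariates, conditionally independent censoring, bounded positive densities, and competing-event and censoring laws of Hölder smoothness $s<d/4$ in the covariates.

If $m=o(n)$, root-$n$ consistency is confined to a meagre set of laws, however adaptively the look-ups are chosen. For $m$ above explicit thresholds, the minimax rate for a regression coefficient is $n^{-3/8}m^{-1/8}$ with chosen look-ups and $n^{-1/3}m^{-1/6}$ with randomly recorded times. For the cumulative incidence it is $m^{-1/2}$. When $m/n$ has a positive limit, we find the exact local minimax variance. For a coefficient and chosen look-ups, it equals the censoring-complete variance if and only if the budget asymptotically covers all competing events. For random recording with $m/n\to0$, above the threshold and around laws without covariate effects, the exact constant is given by the Airy function.

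## 1 Introduction

In a study of death in intensive care, a discharged patient is no longer followed. The Fine-Gray model (Fine and Gray, 1999) nevertheless keeps this patient in the risk set until the time at which follow-up would have ended. Ordinary right-censored data do not contain that time, and recovering it takes effort.

Dietrich, Dobler and de Gunst (2023), henceforth DDG, prove weak convergence and validity of the wild bootstrap when all censoring times are known. Censoring may then depend on the covariates in an unspecified way. In their Section II.5 they observe that only the times following a competing event are needed, and they call such data *partially-censoring-complete*. Their application uses 459 such times for 524 patients. We show how far this requirement can be relaxed, and at what cost.

Existing methods replace the missing times by assumptions. Fine and Gray (1999) weight by an estimated censoring distribution, and Ruan and Gray (2008) impute from one. He et al. (2016) use a regression model for the censoring, while Mao and Lin (2017) model all event types. Scheike et al. (2026) combine known administrative censoring times with weights for the remaining random censoring. The preprint arXiv:2612.11229 gives root-$n$ information bounds in a setting with nonrandomly missing censoring times. We know of no earlier minimax result for the Fine-Gray model under a budget of censoring times.

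Without smoothness restrictions ($s=0$), we obtain the following minimax rates.

| Target | $m$ chosen look-ups | Recording with probability $m/n$ |
|---|---|---|
| Regression coefficient | $n^{-3/8}m^{-1/8}$, for $m\ge n^{1/5}$ | $n^{-1/3}m^{-1/6}$, for $m\ge n^{2/5}$ |
| Cumulative incidence | $m^{-1/2}$, for $m\geq1$ | $m^{-1/2}$, for $m\geq1$ |

The same rates hold for every $s<d/4$ above larger thresholds. We also obtain exact constants. They show that DDG's variances cannot be lowered in the local minimax sense. For a regression coefficient, they also show that no positive fraction of the censoring times after competing events can be given up without loss.

Several ideas are borrowed. Mixing over rapidly oscillating nuisance functions, and the role of $d/4$, come from Robins and Ritov (1997) and Robins et al. (2009). Ritov and Bickel (1990) showed that root-$n$ rates can be unattainable even at fixed laws. Augmented inverse probability weighting and its variance formula are due to Robins, Rotnitzky and Zhao (1994). Estimation from short durations is known from mixed proportional hazards models (Honoré, 1990; Ishwaran, 1996).

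Section 2 introduces the model. Section 3 provides a general lower bound and two estimators, which are combined in Section 4. Section 5 works out an example with an explicit constant, and Section 6 is a discussion. The proofs are collected in the Appendix.

## 2 The Fine-Gray Model with Few Censoring Times: Preliminaries and Notation

### 2.1 The model

Each of $n\geq3$ i.i.d. individuals has a covariate vector $Z$, an event time $T$ of type 1 or 2, and a censoring time $C\le1$. Given $Z=z$, type 1 has subdistribution hazard and cumulative incidence
$$\alpha(u|z)=a(u)e^{\beta^\top z},\qquad F_1(u|z)=1-\exp\{-e^{\beta^\top z}A(u)\},\qquad A(u)=\int_0^ua .$$
Type 2 has cumulative incidence $F_2=\int_0^\cdot f$, and we put $S=1-F_1-F_2$. Furthermore, $G(u|z)=P(C\ge u|z)=1-\int_0^ug$. We write $\gamma$ for the density of $C$ with respect to Lebesgue measure plus a unit mass at 1. Thus $\gamma=g$ on $[0,1)$ and $\gamma(1)=G(1)$. The argument $z$ is often suppressed.

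Fix $0\le s<d/4$. Let $\|\cdot\|_s$ be the Hölder norm of order $s$ on $[0,1]^d$, which for $s=0$ is the supremum norm on continuous functions. For $\vartheta=(\beta,a,f,g)$ put
$$\|\vartheta\|=|\beta|+\sup_u|a(u)|+\sup_u\|f(u|\cdot)\|_s+\sup_u\|g(u|\cdot)\|_s .$$

**Assumption 2.1.**

(i) $Z$ has a fixed density on $[0,1]^d$, bounded away from zero and infinity.

(ii) Given $Z$, the time $C$ is independent of $T$ and its type.

(iii) $\|\vartheta\|<\infty$, and $a$, $f$, $g$, $S(1|\cdot)$ and $G(1|\cdot)$ are bounded away from zero.

This assumption is in force throughout. The parameters satisfying it form an open subset $\Theta$ of a Banach space, and all of them satisfy the conditions of DDG's Part II.

Fix a centre $\vartheta_0\in\Theta$, and let $\mathcal U_\epsilon\subset\Theta$ be the closed ball around it of sufficiently small radius $\epsilon$. Unless stated otherwise, all quantities are evaluated at $\vartheta_0$. The target is
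$$\theta=\lambda^\top\beta\quad(\lambda\ne0)\qquad\text{or}\qquad\theta=F_1(u_0|z_0)\quad(0<u_0\le1).$$
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on $n$, $m$ or the scale $t$ introduced below.

### 2.2 The data

The right-censored record is $O=(Z,X,\Delta)$, where $X=T\wedge C$ and $\Delta$ is the observed type, with $\Delta=0$ for censoring. The partially-censoring-complete record is $W=(O,C\,1\{\Delta=2\})$. All of $O_1,\dots,O_n$ are observed. Let $0\leq m\le n$ and $\mu=m/n$. We consider two ways of obtaining some of the $W_i$.

* **Selection.** At most $m$ censoring times of individuals with $\Delta=2$ are looked up. Each choice may depend on all $O_i$, on earlier answers and on auxiliary randomness.
* **Random recording.** Each $W_i$ is available with probability $\mu$, independently of everything else.

Let $R_i$ indicate that $W_i$ has been obtained. In either scheme define
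$$\mathcal R_n(\epsilon)=\inf\ \sup_{\vartheta\in\mathcal U_\epsilon}E_\vartheta\{\hat\theta-\theta(\vartheta)\}^2 .$$
The infimum is over all possibly randomized estimators and, under selection, over all look-up rules. We write $\mathcal R_n\simeq v_n$ if both $\liminf_n\mathcal R_n(\epsilon)/v_n$ and $\limsup_n\mathcal R_n(\epsilon)/v_n$ tend to 1 as $\epsilon\downarrow0$.

Under selection, let $\Pi_\mu$ consist of all functions $\pi(O)\in[0,1]$ with $E[\pi1\{\Delta=2\}]\le\mu$. Under random recording, $\Pi_\mu$ contains only the constant $\mu$.

### 2.3 Martingale notation

Put $N(u)=1\{X\le u,\Delta=1\}$. The Fine-Gray at-risk indicator is
$$Y(u)=1-1\{\Delta\ne2,X<u\}-1\{\Delta=2,C<u\},\tag{1}$$
and its conditional mean given $Z$ is $y=G(1-F_1)$. The process $M=N-\int_0^\cdot Y\alpha$ is a martingale in the filtration of $(Z,N,Y)$ (Fine and Gray, 1999). For functions $k(u,z)$ put
$$\phi_k=\int_0^1k(u,Z)\,dM(u),\qquad\langle k_1,k_2\rangle=E\int_0^1k_1k_2\,\alpha y\,du=E[\phi_{k_1}\phi_{k_2}],\qquad\|k\|^2=\langle k,k\rangle .$$

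Let $\mathcal Z$ be the closed subspace of functions $\zeta(u,z)=\dot\beta^\top z+b(u)$. These are the perturbations of $\log\alpha$ within the model. For either target, the derivative along $\zeta$ has the form
$$\dot\theta(\zeta)=\lambda^\top\dot\beta+\lambda_A\int_0^{u_0}b\,dA,$$
with $\lambda_A=0$ for a coefficient. Let $\mathcal K$ be the set of $k$ with $\langle k,\zeta\rangle=\dot\theta(\zeta)$ for all $\zeta\in\mathcal Z$. Then $\mathcal K=k_\theta+\mathcal Z^\perp$, where
$$k_\theta(u,z)=\frac{\lambda_A1\{u\le u_0\}}{s^{(0)}(u)}+\Big(\lambda-\lambda_A\int_0^{u_0}\mathbf e\,dA\Big)^\top I^{-1}\{z-\mathbf e(u)\}\in\mathcal Z .$$
Here $s^{(0)}=E[e^{\beta^\top Z}Y]$, $\mathbf e=E[Ze^{\beta^\top Z}Y]/s^{(0)}$ and $I=E\int(Z-\mathbf e)^{\otimes2}\alpha y\,du$. By Lemmas II.2.4 and II.2.5 of DDG and the delta method, $\|k_\theta\|^2$ is the asymptotic variance of their estimator of $\theta$.

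Finally, define
$$V(k,\pi)=\|k\|^2+E\big[(\pi^{-1}-1)\operatorname{Var}(\phi_k|O)\big],\qquad\mathcal V(\mu)=\inf V(k,\pi).\tag{2}$$
The infimum is over bounded $k\in\mathcal K$ and over $\pi\in\Pi_\mu$ bounded away from zero.

## 3 A General Lower Bound and Two Estimators

Let $\chi(W)$ be square integrable with $E[\chi|O]=0$. It vanishes off $\{\Delta=2\}$, and as a score it changes only the law of the hidden censoring times. Its effect on the risk set is measured by
$$\rho_\chi(u,z)=-\frac{E[\chi Y(u)|Z=z]}{y(u|z)},\qquad\text{which satisfies}\quad E[\chi\phi_k]=\langle\rho_\chi,k\rangle .\tag{3}$$
The identity holds because $N\equiv0$ on $\{\Delta=2\}$.

For $t\in(0,1]$ put $\kappa(u)=t+e^{-u/t}$. A *direction of scale $t$ and size $B$* is a triple $(\dot\beta,b,\chi)$ with $|\dot\beta|\le B$, $\sup|b|\le B$ and $E[\chi|O]=0$, such that on $\{\Delta=2\}$
$$\chi=t^{-2}\sum_{l=1}^r\varphi_l(X,Z)\psi_l(C,Z),\qquad r\le B,\qquad\|\varphi_l(u,\cdot)\|_s,\ \|\psi_l(u,\cdot)\|_s\le B\kappa(u).\tag{4}$$
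With $\zeta=\dot\beta^\top z+b$, we associate to it the derivative $\dot\theta=\dot\theta(\zeta)$ and the score and information
$$\ell=\phi_{\zeta-\rho_\chi}+\chi,\qquad\mathcal I(\ell,\pi)=E\big[E[\ell|O]^2\big]+E\big[\pi\operatorname{Var}(\ell|O)\big].$$
If $\rho_\chi$ is close to $\zeta$, the hidden censoring times conceal the change in the hazard. Such a score need not respect conditional independence. The next lemma shows that it still gives a lower bound, because laws in $\Theta$ can imitate it.

**Lemma 3.1.** *There is a constant $c_1$, depending only on $B$, the centre, the target and the fixed model quantities, with the following property. Take a direction of scale $t$ and size $B$, and numbers $D>0$ and $\Lambda\ge1$. Put $\eta=\sqrt D/t$ and suppose that*
$$c_1\eta\{1+(\Lambda nD/t)^{2s/d}\}\le\epsilon .\tag{5}$$
*Let*
$$\mathcal I_n=n(1+c_1\eta^2)\Big\{\sup_{\pi\in\Pi_\mu}\mathcal I(\ell,\pi)^{1/2}+c_1D\Big\}^2,$$
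*where the summand $c_1D$ is omitted if $\dot\beta=0$ and $b=\rho_\chi$.*

*(i) We have*
$$\mathcal R_n(\epsilon)\ge\frac{(|\dot\theta|-c_1D)_+^2}{\mathcal I_n+10D^{-2}}-\frac{c_1D^2}{\Lambda}.$$

*(ii) Suppose that $c_1/\Lambda+D\mathcal I_n^{1/2}\le1/4$, and take any confidence interval with coverage at least $3/4$ throughout $\mathcal U_\epsilon$. Under $\vartheta_0$, its length is at least $D(|\dot\theta|-c_1D)$ with probability at least $1/4$.*

*Proof.* See Appendix.

Always $\rho_\chi(0,z)=0$, so a change in $\beta$ cannot be concealed at the very start of follow-up. It can be concealed from a time of order $t$ onwards.

**Lemma 3.2.** *Let $\zeta_0(z)$ be affine. Let $w$ be Lipschitz on $[0,\infty)$ with $w(0)=1$, $|w'(x)|\lesssim x$, and $w=0$ on $[x_0,\infty)$. For every $t\in(0,1]$ there is a $\chi$ satisfying $E[\chi|O]=0$ and (4), with $B$ independent of $t$, such that*
$$\rho_\chi=\zeta_0(z)\{1-w(u/t)\},\qquad E[\chi^2|O]\lesssim t^{-3}1\{\Delta=2,X\le x_0t\},$$
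$$E\chi^2=E\int_0^1\frac{G^2\,[\partial_u\{\rho_\chi(1-F_1)\}]^2}{g(u)\,F_2(u\wedge x_0t)}\,du .\tag{6}$$

*Proof.* See Appendix.

The first estimator uses neither smoothness nor the centre. For $L\ge1$, let $\Theta(L)$ be the class of all measurable parameters with $|\beta|\le L$, $1/L\le a\le L$, $f,g\le L$ and $G(1|\cdot)\ge1/L$. It contains $\mathcal U_\epsilon$ when $L$ is large.

**Lemma 3.3.** *Let $t\in(0,1]$. Suppose that the individuals with $\Delta=2$ and $X\le t$ are looked up independently with probability $q\in[0,1]$, and put*
$$\tau^2=\frac1{nt}+\min\Big\{t^4,\frac{t^2}{nq}\Big\}.$$
*Split the sample into thirds. There are estimators $\tilde\beta$, based on the first two thirds, and $\tilde A$ such that, uniformly over $\Theta(L)$,*
$$E_\vartheta|\tilde\beta-\beta|^2\lesssim\tau^2,\qquad E_\vartheta\sup_{u\le t}\Big|\int_0^uh\,d(\tilde A-A)\Big|^2\lesssim t^2\tau^2 .$$
*Here $h$ is any function with $|h|\le1$. It may depend on the first two thirds.*

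*Proof.* See Appendix.

The second estimator is tuned to the centre and attains the variance (2).

**Lemma 3.4.** *Let $t\in(0,1]$, with $t=1$ if the target is the cumulative incidence. Let $k\in\mathcal K$ satisfy $|k(u,z)|\le Bt^{-1}1\{u\le t\}$, and let $t^3/B\le\pi(O)\le1$. If $nt\ge\epsilon^{-3}$, there is an estimator using independent look-ups with probabilities at most $\pi(O_i)$ such that*
$$\sup_{\vartheta\in\mathcal U_\epsilon}nE_\vartheta(\hat\theta-\theta)^2\le V(k,\pi)+O(\sqrt\epsilon/t).$$
*The implied constant does not depend on $\epsilon$.*

*Proof.* See Appendix.

## 4 Minimax Results

### 4.1 Rates

Put $t_n=\mu^{1/4}$ under selection and $t_n=\mu^{1/3}$ under random recording.

**Theorem 4.1.** *Let Assumption 2.1 hold with $0\le s<d/4$. Fix $\vartheta_0$ and $\epsilon$, and consider either scheme.*

*(i) If $\theta=\lambda^\top\beta$ and $n^{d-4s}t_n^{5d+12s}\ge1$, then $\mathcal R_n(\epsilon)\asymp r_n^2$, where*
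$$r_n=(nt_n)^{-1/2}=\begin{cases}n^{-3/8}m^{-1/8}&\text{under selection,}\\ n^{-1/3}m^{-1/6}&\text{under random recording.}\end{cases}$$

*(ii) If $\theta=F_1(u_0|z_0)$ and $m\ge n^{8s/(d+4s)}$, then $\mathcal R_n(\epsilon)\asymp r_n^2$, where $r_n=m^{-1/2}$.*

*(iii) In both cases there is a $c>0$ with the following property. Under $\vartheta_0$, every confidence interval with coverage at least $3/4$ throughout $\mathcal U_\epsilon$ has length at least $cr_n$ with probability at least $1/4$.*

*The upper bounds hold uniformly over $\Theta(L)$, and in (ii) also for the supremum norm over $(u_0,z_0)$.*

*Proof.* See Appendix.

Part (iii) applies in particular to time-simultaneous bands, however they are calibrated. It holds even if censoring under $\vartheta_0$ does not depend on the covariates. DDG's limit theorems concern a fixed law rather than a neighbourhood, so we also give a statement for fixed laws.

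**Corollary 4.2.** *Let $m=o(n)$. For either target, either scheme, and any sequence of look-up rules and estimators, the set of $\vartheta\in\Theta$ under which $\sqrt n\{\hat\theta_n-\theta(\vartheta)\}$ is tight is meagre.*

*Proof.* See Appendix.

**Remark 4.3.** For $s=0$, the condition in (i) reads $m\ge n^{1/5}$ under selection and $m\ge n^{2/5}$ under random recording. At these thresholds $r_n=n^{-2/5}$. Lemma 3.3 with $q=0$ and $t=n^{-1/5}$ attains this rate without look-ups. Since the risk is nonincreasing in $m$, the thresholds mark exactly where censoring times begin to improve the rate.

### 4.2 The exact cost of a partial budget

**Theorem 4.4.** *Let Assumption 2.1 hold with $0\le s<d/4$, and let $m/n\to\mu_0>0$. For either target and either scheme,*
$$\mathcal R_n\simeq\mathcal V(\mu_0)/n .$$
*Under selection, $\mathcal V(\mu_0)=\|k_\theta\|^2$ if $\mu_0\ge P(\Delta=2)$. If $\theta=\lambda^\top\beta$ and $\mu_0<P(\Delta=2)$, then $\mathcal V(\mu_0)>\|k_\theta\|^2$.*

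*Proof.* See Appendix.

The rules attaining this bound decide on each individual from that individual's record alone, apart from stopping when the budget is spent. Thus reacting to earlier answers does not even improve the constant.

## 5 Example: An Explicit Constant

Suppose that the covariates have no effect at the centre. This means that $\beta_0=0$ and that $f$ and $g$ do not depend on $z$. The other laws in $\mathcal U_\epsilon$ remain unrestricted. Let $\Sigma=\operatorname{Cov}(Z)$, and let $\operatorname{Ai}$ be the Airy function.

**Theorem 5.1.** *Take such a centre, with $a$, $f$ and $g$ continuous at time $0$, and let $\theta=\lambda^\top\beta$. Consider random recording with $\mu\to0$ and $n^{d-4s}\mu^{(5d+12s)/3}\to\infty$. Then*
$$\mathcal R_n\simeq c_{\rm Ai}\Big\{\frac{f(0)g(0)}{a(0)^2}\Big\}^{1/3}\frac{\lambda^\top\Sigma^{-1}\lambda}{n^{2/3}m^{1/3}},\qquad c_{\rm Ai}=-\frac{\operatorname{Ai}'(0)}{\operatorname{Ai}(0)}=\frac{3^{1/3}\Gamma(2/3)}{\Gamma(1/3)}\approx0.729 .$$

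*Proof.* See Appendix.

For $s=0$ this covers the whole range $n^{2/5}\ll m\ll n$. The constant is approached by weighting the score at time $u$ by truncations of $\operatorname{Ai}'(u/t)$, where $t^3=\mu/\{a(0)f(0)g(0)\}$.

## 6 Discussion

The exponents have a simple source. A window $[0,t]$ contains about $nt$ events of interest. A hidden departure from the risk set within it requires both a competing event and a censoring, so it has probability of order $t^2$. Random recording therefore gives a variance of order $1/(nt)+t^2/m$. Selection spends the whole budget inside the window and gives $1/(nt)+t^3/m$. The cumulative incidence at a fixed time cannot use a shrinking window.

In our model, partial censoring-completeness is thus essentially the weakest data requirement that supports DDG's variance for the coefficients. An extension of their root-$n$ results to ordinary right-censored data, by imputation or otherwise, needs further assumptions.

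Our results have limits. They do not cover discrete covariates, smoothness $s\ge d/4$, or budgets below the stated thresholds when $s>0$. For vanishing $m/n$, the exact constant is proved only in the setting of Theorem 5.1. We have also not developed a bootstrap for the estimators of Section 3.

## Appendix: Proofs

### A.1 Proofs of Section 3

We use repeatedly that $t\le\kappa\le2$, that $\kappa$ decreases, and that $\int_0^1(\kappa+\kappa^2)\lesssim t$. Bounds in $\|\cdot\|_s$ are preserved, up to constants, by products, exponentials, time integrals, and reciprocals of functions bounded away from zero.

**Proof of Lemma 3.1.** Taking $c_1$ large makes $\eta$ as small as needed. Let $|\delta|\le D=\eta^2t^2$ and $\rho=\rho_\chi$. By (1) and (3),
$$(\rho y)(u)=\int_0^ug(u_1)\int_0^{u_1}f(v)\chi(v,u_1)\,dv\,du_1 .$$
Hence (4) gives $\rho(0)=0$, $\|\rho(u)\|_s\lesssim1$ and $\|\rho'(u)\|_s\lesssim\kappa(u)/t$.

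*Step 1: a family of laws for $W$.* Put $\beta_\delta=\beta+\delta\dot\beta$ and $a_\delta=a/(1-\delta b)$. Denote the resulting hazard by $\alpha_\delta=\alpha(1+\sigma)$, the cumulative incidence by $F_{1,\delta}$, and the target by $\theta_\delta$. Then $\partial_\delta\theta_\delta=\dot\theta+O(\delta)$. Define
$$K_\delta(u)=\int_0^ue^{-\int_v^u\sigma\alpha}\,\big[\alpha\{\sigma-\delta\rho(1+\sigma)\}\big](v)\,dv,\qquad k_\delta=\sigma(1-K_\delta)-\delta\rho(1+\sigma).$$
Then $K_\delta=\int_0^\cdot k_\delta\alpha$ and $\|k_\delta(u)\|_s\lesssim|\delta|$. Moreover, $\partial_\delta k_\delta=\zeta-\rho+O(\delta)$ uniformly.

Let $\bar P_\delta$ have density
$$L_\delta=1+\phi_{k_\delta}+\delta\chi$$
with respect to $P=P_{\vartheta_0}$. We have $E[L_\delta|Z]=1$, $L_\delta=1+O(\eta^2)$ and $\partial_\delta L_\delta=\ell+O(\delta)$. If $\dot\beta=0$ and $b=\rho$, then $\sigma=\delta\rho(1+\sigma)$, so that $k_\delta\equiv0$.

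The martingale property gives $E[Y(u)\phi_{k_\delta}|Z]=-yK_\delta(u)$. Under $\bar P_\delta$, the conditional mean of $Y$ is therefore
$$\bar y=y(1-K_\delta-\delta\rho).$$
By the definition of $k_\delta$, the conditional density of an observed type 1 event is
$$\alpha y(1+k_\delta-K_\delta)=\alpha_\delta\bar y .\tag{7}$$

*Step 2: $\bar P_\delta$ is an average of laws in $\mathcal U_\epsilon$.* Let $\delta\ne0$ and put $\bar G=\bar y/(1-F_{1,\delta})$. The ratio $\bar G/G$ equals 1 at time 0, and its time derivative has norm $O(|\delta|\kappa/t)$. Hence $\bar G$ defines a censoring law, whose density $\bar\gamma$ satisfies $\|\bar\gamma/\gamma-1\|_s\lesssim|\delta|\kappa/t$.

Under $\bar P_\delta$, the conditional density of $(\Delta=2,X=v,C=u)$ is
$$f(v)\gamma(u)\{1-K_\delta(u)+\delta\chi(v,u)\}=f(v)\bar\gamma(u)\Big\{1+\eta^2\sum_{l=0}^r\varphi_l(v)\tilde\psi_l(u)\Big\}.\tag{8}$$
Here $\tilde\psi_l=(\delta/D)\psi_l\gamma/\bar\gamma$ for $l\ge1$, while $\varphi_0=t$ and $\tilde\psi_0=(t/D)\{(1-K_\delta)\gamma/\bar\gamma-1\}$. All these functions have norm $O(\kappa)$. The mean $\bar\psi_l(z)$ of $\tilde\psi_l$ under $\bar\gamma$ has norm $O(t)$.

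Choose a smooth function $\upsilon$, supported in $[-1,1]^d$, with $\sum_{j\in\mathbb Z^d}\upsilon(x-j)^2=1$. Let $J=\lceil(\Lambda nD/t)^{2/d}\rceil$. With independent uniform signs $\xi_{lj}$, put
$$\omega_l(z)=\sum_{j\in\{0,\dots,J\}^d}\xi_{lj}\,\upsilon(Jz-j).$$
For each $z$, the $\omega_l(z)$ are bounded, centred and orthonormal. Also $\|\omega_l\|_s\lesssim J^s$. Define
$$f_\xi=f\Big\{1+\sum_l\varphi_l(\eta\omega_l+\eta^2\bar\psi_l)\Big\},\qquad\gamma_\xi=\bar\gamma\Big\{1+\eta\sum_l\omega_l(\tilde\psi_l-\bar\psi_l)\Big\}.$$
The function $\gamma_\xi$ is a probability density. Together with $(\beta_\delta,a_\delta)$, these functions define a parameter at distance $O(\eta J^s)$ from $\vartheta_0$. By (5) it lies in $\mathcal U_\epsilon$, and its target is $\theta_\delta$. Let $P_{\delta,\xi}$ be the corresponding law of $W$.

We claim that $E_\xi P_{\delta,\xi}=\bar P_\delta$, and check this conditionally on $Z$.

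* On $\{\Delta=2\}$, orthonormality shows that $E_\xi[f_\xi(v)\gamma_\xi(u)]$ equals (8).
* Since $E_\xi G_\xi=\bar G$, the average type 1 density is $\alpha_\delta(1-F_{1,\delta})\bar G$, which equals (7).
* The average mean of $Y$ is $(1-F_{1,\delta})\bar G=\bar y$. By (1), the two laws then also agree on $\{\Delta=0,X<1\}$.

The remaining atom $\{\Delta=0,X=1\}$ is determined by the total mass. This proves the claim.

*Step 3: the whole sample.* The densities $f_\xi$ and $\gamma_\xi$ differ from $f$ and $\gamma$ by $O(\eta\kappa)$. The functions $S_\xi$, $G_\xi$ and $F_{1,\delta}'$ differ from their central versions by $O(\eta t)$. Hence $dP_{\delta,\xi}/dP=1+O(\eta\kappa(X))$, and the same holds for the average over $\xi$. It follows that $Q_\xi=dP_{\delta,\xi}/d\bar P_\delta-1$ satisfies $\bar E_\delta[Q_\xi^2|Z]\lesssim\eta^2t$.

For independent sign arrays $\xi$ and $\xi'$, the variable $\Xi=\bar E_\delta[Q_\xi Q_{\xi'}]$ has mean zero. Changing one sign affects only a set of covariates of probability $O(J^{-d})$, so it changes $\Xi$ by $O(J^{-d}\eta^2t)$. There are $O(J^d)$ signs.

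A centred function of independent variables with bounded differences $d_j$ satisfies $Ee^{x\Xi}\le\exp(x^2\sum d_j^2/8)$ (McDiarmid, 1989). The chi-square divergence of $E_\xi P_{\delta,\xi}^n$ from $\bar P_\delta^n$ is therefore
$$E(1+\Xi)^n-1\le\exp\{O(n^2J^{-d}\eta^4t^2)\}-1\le\exp\{O(\Lambda^{-2})\}-1 .$$
Their total variation distance is thus $O(1/\Lambda)$. This bound passes to the data collected by any look-up rule, which are a randomized function of $W_1,\dots,W_n$.

*Step 4: the information collected by a rule.* Put $L_\delta^o=E[L_\delta|O]=1+O(\delta)$. Given all $O_i$, the hidden times are independent under $\bar P_\delta^n$. The collected data therefore have likelihood ratio
$$\prod_iL_\delta^o(O_i)\prod_i\{L_\delta(W_i)/L_\delta^o(O_i)\}^{R_i}.$$
Ordered by the time of look-up, the scores of the second product are martingale differences. With $\ell_\delta=\partial_\delta\log L_\delta$, the Fisher information is consequently
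$$I_n(\delta)=n\bar E_\delta\big[(\partial_\delta\log L^o_\delta)^2+\pi_\delta(O)\operatorname{Var}_\delta(\ell_\delta|O)\big],\qquad\pi_\delta(o)=\frac1n\sum_i\bar P_\delta^n(R_i=1|O_i=o).$$
Under random recording $\pi_\delta=\mu$. Under selection $\bar E_\delta\pi_\delta\le\mu$, so $\pi_\delta$ lies in $\Pi_\mu$ after division by $1+O(D)$.

Write $\ell^o=E[\ell|O]$, which is bounded. We have $\partial_\delta L_\delta^o=\ell^o+O(\delta)$ and $L_\delta-1=\delta(\ell-\ell^o)+O(\delta)$. Hence
$$\operatorname{Var}_\delta(\ell_\delta|O)\le E\Big[\frac{(\partial_\delta L_\delta-L_\delta\ell^o)^2}{L_\delta L_\delta^o}\,\Big|\,O\Big],\qquad\partial_\delta L_\delta-L_\delta\ell^o=\{1+O(\delta)\}(\ell-\ell^o)+O(\delta).$$
Minkowski's inequality now gives $I_n(\delta)\le\mathcal I_n$. If $k_\delta\equiv0$, then $L^o_\delta=1$ and $\partial_\delta L_\delta=\ell$, so the additive errors vanish.

*Step 5: conclusion.* Take the prior density $\varpi(\delta)\propto(1-\delta^2/D^2)^2$ on $[-D,D]$, for which $\int\varpi'^2/\varpi=10D^{-2}$. It vanishes at the endpoints, and the likelihood is positive, bounded and smooth in $\delta$. The van Trees inequality (Gill and Levit, 1995) then states that
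$$\int\bar E_\delta(\hat\theta-\theta_\delta)^2\,\varpi\,d\delta\ge\frac{(\int\partial_\delta\theta_\delta\,\varpi\,d\delta)^2}{\int I_n\varpi\,d\delta+10D^{-2}} .$$
We may assume that $\hat\theta$ lies in the range of $\theta_\delta$, so the loss is $O(D^2)$. By Step 3, replacing $\bar P_\delta^n$ by $E_\xi P_{\delta,\xi}^n$ costs $O(D^2/\Lambda)$. This proves (i).

For (ii), consider the laws of the collected data under $P^n$ and under $E_\xi P_{D,\xi}^n$. Their total variation distance is at most $\frac12\int_0^DI_n(\delta)^{1/2}d\delta+c_1/\Lambda\le1/4$. Under $P^n$, the interval therefore contains $\theta_D$ with probability at least $1/2$. It contains both $\theta_0$ and $\theta_D$ with probability at least $1/4$. ∎

**Proof of Lemma 3.2.** Put $\rho=\zeta_0\{1-w(u/t)\}$ and $\Phi(u)=F_2(u\wedge x_0t)$. Define
$$\Psi(u)=\int_0^u\frac{\{\rho(1-F_1)\}'}{\Phi},\qquad\psi=G\Psi'/g\ \text{ on }[0,1),\qquad\psi(1)=0,$$
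$$\chi=1\{\Delta=2,X\le x_0t\}\,\{\psi(C)-\Psi(C)+\Psi(X)\}.$$
The numerator of $\Psi'$ has norm $O(u/t^2)$ for $u\le x_0t$ and $O(1)$ afterwards. The ratio $\Phi(u)/(u\wedge x_0t)$ has bounded norm and is bounded away from zero. Hence $\|\psi\|_s\lesssim t^{-2}\kappa$ and $\|\Psi\|_s\lesssim t^{-1}$. Thus (4) holds with the two pairs
$$\big(1\{v\le x_0t\},\ t^2(\psi-\Psi)(u)\big)\qquad\text{and}\qquad\big(t\Psi(v)1\{v\le x_0t\},\ t\big).$$

For $v\le u$, integration by parts gives
$$\int_{[u,1]}\{\psi-\Psi+\Psi(v)\}\gamma=G(u)\{\Psi(v)-\Psi(u)\},\qquad\int_{[v,1]}\{\psi-\Psi+\Psi(v)\}^2\gamma=\int_v^1\psi^2g .$$
The first identity with $u=v$ shows that $E[\chi|O]=0$. For general $u$ it yields
$$-E[\chi Y(u)|Z]=G(u)\int_0^u\{\Psi(u)-\Psi(v)\}\,d\Phi(v)=G(u)\int_0^u\Phi\,d\Psi=\rho y .$$
So $\rho_\chi=\rho$. The second identity gives the bound on $E[\chi^2|O]$, since $\int\psi^2\lesssim t^{-3}$. Integrated against $d\Phi(v)$, it gives $E[\chi^2|Z]=\int\Phi\psi^2g$, which is (6). ∎

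**Proof of Lemma 3.3.** In this proof all quantities refer to the true $\vartheta\in\Theta(L)$. Call the thirds $\mathcal S_1,\mathcal S_2,\mathcal S_3$.

Define $\tilde Y_j$ by multiplying the last indicator in (1) by $R_j/q$ if $nqt^2\ge1$, and by $0$ otherwise. For $u\le t$, that indicator has mean at most $L^2t^2$. The first choice is unbiased with second moment $O(1+t^2/q)$. The second is bounded with bias $O(t^2)$. Hence, for every function $|p|\le1$ and every $u\le t$,
$$E\Big(\operatorname*{avg}_{j\in\mathcal S_2}p(Z_j)\tilde Y_j(u)-E[p(Z)Y(u)]\Big)^2\lesssim\frac1n+\min\Big\{t^4,\frac{t^2}{nq}\Big\}.\tag{9}$$

With $Z'$ an independent copy of $Z$, put
$$U(x)=\frac1t\operatorname*{avg}_{i\in\mathcal S_1,\,j\in\mathcal S_2}\int_0^t(Z_i-Z_j)e^{x^\top Z_j}\tilde Y_j\,dN_i,$$
$$\bar U(x)=\frac1t\int_0^tE\big[(Z-Z')e^{\beta^\top Z+x^\top Z'}y(u|Z)y(u|Z')\big]\,dA(u).$$
Expand $e^{x^\top z}=\sum_\nu x^\nu z^\nu/\nu!$, and consider in $U-\bar U$ the term belonging to one monomial $z^\nu$. Its conditional variance given $\mathcal S_2$ has expectation $O(1/(nt))$. By (9), its conditional mean has second moment $O(\tau^2)$. Both bounds are uniform in $\nu$. Since $\sum_\nu L^{|\nu|}/\nu!<\infty$, Minkowski's inequality gives
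$$E\sup_{|x|\le L}|U(x)-\bar U(x)|^2\lesssim\tau^2 .$$

Symmetrizing in $(Z,Z')$ shows that $\bar U(\beta)=0$. With $v=\beta-x$ and $|x|\le L$, it also shows that
$$v^\top\bar U(x)\gtrsim E\big[v^\top(Z-Z')(e^{v^\top Z}-e^{v^\top Z'})\big]\gtrsim|v|^2 .$$
Let $\tilde\beta$ minimize $|U|$ over $|x|\le L$. Then $|\tilde\beta-\beta|\lesssim|\bar U(\tilde\beta)|\le2\sup|U-\bar U|$, which proves the first claim.

Let $c_L>0$ be a lower bound for $s^{(0)}$ over $\Theta(L)$. Put
$$\tilde s=c_L\vee\operatorname*{avg}_{j\in\mathcal S_2}e^{\tilde\beta^\top Z_j}\tilde Y_j,\qquad\tilde A=\operatorname*{avg}_{i\in\mathcal S_3}\int_0^\cdot\frac{dN_i}{\tilde s}.$$
The same series argument and the first claim give $E\{\tilde s(u)-s^{(0)}(u)\}^2\lesssim\tau^2$ for $u\le t$. Let $\bar M$ and $\bar s$ be the averages of $M_i$ and $e^{\beta^\top Z_i}Y_i$ over $\mathcal S_3$. Then
$$\int_0^uh\,d(\tilde A-A)=\int_0^u\frac h{\tilde s}\,d\bar M+\int_0^uh\Big(\frac{\bar s}{\tilde s}-1\Big)dA .$$
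Given the first two thirds, Doob's inequality bounds the expected squared supremum of the first term by $O(t/n)=O(t^2\tau^2)$. The Cauchy-Schwarz inequality gives $O(t^2\tau^2)$ for the second. ∎

**Proof of Lemma 3.4.** Now the subscript 0 marks the centre, and unmarked quantities refer to $\vartheta\in\mathcal U_\epsilon$. We first treat the linear functional $\theta=\lambda^\top\beta+\lambda_AA(u_0)$.

Apply Lemma 3.3 to $\lceil\epsilon n\rceil$ individuals with $q=t^3/B$. Then $\tau^2\lesssim1/(\epsilon nt)\le\epsilon^2$. Project $\tilde\beta$ onto the $\epsilon$-ball around $\beta_0$. Look up each remaining individual with probability $\pi(O_i)$, and put
$$\hat Y_i=E_0[Y_i|O_i]+\frac{R_i}{\pi(O_i)}\big(Y_i-E_0[Y_i|O_i]\big),$$
$$\hat\theta=\lambda^\top\tilde\beta+\lambda_A\tilde A(u_0)+\operatorname*{avg}_i\int k(u,Z_i)\big(dN_i-\hat Y_ie^{\tilde\beta^\top Z_i}d\tilde A\big).$$
The average is over the remaining individuals. Note that $E[\hat Y|Z]=y$ under every $\vartheta$.

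The condition $k\in\mathcal K$ means that
$$E\int kZ\alpha_0y_0\,du=\lambda,\qquad E[ky_0e^{\beta_0^\top Z}]=\lambda_A1\{u\le u_0\}\quad\text{for almost all }u .$$
Given the pilot estimators, the bias of $\hat\theta$ is therefore
$$O(\epsilon|\tilde\beta-\beta|)-\int_0^tE_Z\big[k\,(ye^{\tilde\beta^\top Z}-y_0e^{\beta_0^\top Z})\big]\,d(\tilde A-A).$$
The integrand is $O(\epsilon/t)$. By Lemma 3.3, the expected squared bias is $O(\epsilon^2\tau^2)=O(\epsilon/(nt))$.

For the variance, write a summand as
$$\int k\,(dN-\hat Y\alpha_0\,du)-\int k\hat Y\big(e^{\tilde\beta^\top Z}d\tilde A-\alpha_0\,du\big).\tag{10}$$
We have
$$\sup_{u\le t}|Y-E_0[Y|O]|\le1\{\Delta=2,X\le t\}\big(1\{C\le t\}+O(t)\big),$$
and the right side has second moment $O(t^2)$. Hence $E\sup_{u\le t}\hat Y^2\lesssim1/t$ and $V(k,\pi)\lesssim1/t$.

The first term of (10) equals $E_0[\phi_k|O]+R(\phi_k-E_0[\phi_k|O])/\pi$, whose second moment under $\vartheta_0$ is $V(k,\pi)$. Under $\vartheta$ this moment is at most $\{1+O(\epsilon)\}V(k,\pi)$, because $dP_\vartheta/dP_{\vartheta_0}=1+O(\epsilon)$. For the second term, condition on the individual and apply Lemma 3.3. This bounds its second moment by $O((\tau^2+\epsilon^2)/t)=O(\epsilon^2/t)$. Altogether, $nE(\hat\theta-\theta)^2\le V(k,\pi)+O(\epsilon/t)$.

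The cumulative incidence is such a linear functional plus a remainder. The remainder is $O(\epsilon)$-Lipschitz in $(\beta,A(u_0))$ on an $\epsilon$-neighbourhood of the central value. Estimate it by inserting the pilot estimators, projected onto that neighbourhood. The added error has second moment $O(\epsilon^2\tau^2)=O(\epsilon/n)$, and Minkowski's inequality completes the proof. ∎

### A.2 Proofs of Section 4

**Proof of Theorem 4.1.** *Upper bounds.* Apply Lemma 3.3 with $t=t_n$ in (i) and $t=1$ in (ii). Take $q=\mu$ under random recording and $q=\mu/(2Lt)$ under selection. In each case $\tau^2\lesssim r_n^2$. In (ii), insert $\tilde\beta$ and $\tilde A$ into the formula for $F_1$.

Under selection, the expected number of requested look-ups is at most $m/2$. By Chernoff's inequality, more than $m$ are requested with probability at most $e^{-m/6}$. In that event, make none and report 0. This adds $O(e^{-m/6})=O(r_n^2)$ to the risk, because the condition in (i) implies $m\ge n^{1/5}$.

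*Lower bound in (i).* Let $t=t_n$, $\dot\beta=\lambda$ and $b=0$. Take $\chi$ from Lemma 3.2 with $\zeta_0=\lambda^\top z$ and $w(x)=(1-x^2)_+$. Then $\dot\theta=|\lambda|^2$ and $k:=\zeta-\rho_\chi=\zeta_0w(u/t)$. Since $|\phi_k|\lesssim t$ on $\{\Delta=2\}$,
$$\mathcal I(\ell,\pi)\le\|k\|^2+\big\{(E\pi\chi^2)^{1/2}+O(t)\big\}^2 .\tag{11}$$
Here $\|k\|^2\lesssim t$. Under selection, $E\pi\chi^2\lesssim\mu t^{-3}=t$. Under random recording, $E\pi\chi^2\lesssim\mu t^{-2}=t$.

Put $D=Hr_n$ with $H\le1$. The hypothesis reads $nt^5\ge(n/t^3)^{4s/d}$, and in particular $nt^5\ge1$. Hence $D\le t^2$ and $D^2\mathcal I_n\lesssim H^2$. The hypothesis also makes the left side of (5) of order at most $\sqrt H\Lambda^{2s/d}$. Choose first $\Lambda$ large and then $H$ small. Lemma 3.1 gives $\mathcal R_n(\epsilon)\gtrsim D^2$, as well as (iii).

*Lower bound in (ii).* Use Lemma 3.2 with $t=1$, $\zeta_0=1$ and the same $w$, so that $\rho_\chi=u^2$. Take $\dot\beta=0$ and $b=\rho_\chi$. Then $\dot\theta>0$, $\ell=\chi$ and $\mathcal I_n\lesssim m$.

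With $D=Hm^{-1/2}$, the hypothesis $m^{d+4s}\ge n^{8s}$ again bounds the left side of (5) by $O(\sqrt H\Lambda^{2s/d})$. We conclude as before. ∎

**Proof of Corollary 4.2.** A larger budget can imitate a smaller one, so we may replace $m$ by $m\vee(n/\log n)$. Theorem 4.1 then applies for large $n$, and $\sqrt n\,r_n\to\infty$. Let
$$\mathcal F_j=\big\{\vartheta\in\Theta:P_\vartheta\big(\sqrt n|\hat\theta_n-\theta(\vartheta)|>j\big)\le1/4\text{ for all }n\ge j\big\}.$$
These sets cover all parameters at which tightness holds. They are closed in $\Theta$, because $\theta$ is continuous and $\vartheta\mapsto P_\vartheta^n$ is continuous in total variation.

If $\mathcal F_j$ contained a ball, the intervals $\hat\theta_n\pm j/\sqrt n$ would contradict Theorem 4.1(iii) at its centre. So every $\mathcal F_j$ is nowhere dense. ∎

**Proof of Theorem 4.4.** *Upper bound.* Take $(k,\pi)$ nearly attaining $\mathcal V(\mu_0)$. Replace $\pi$ by $(1-\iota)\pi$ for a small $\iota>0$, which multiplies $V$ by at most $1/(1-\iota)$. Apply Lemma 3.4 with $t=1$.

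Under random recording, the required look-ups are obtained by thinning, once $n$ is large. Under selection with $\epsilon$ small, the budget is exceeded with exponentially small probability, uniformly over $\mathcal U_\epsilon$. In that event we report 0. Let $n\to\infty$, then $\epsilon\downarrow0$, then $\iota\downarrow0$.

*Lower bound.* Fix a direction of scale 1 and apply Lemma 3.1 with $D=H/\sqrt n$. Since $s<d/4$, condition (5) holds for large $n$. Let $n$, $\Lambda$ and $H$ tend to infinity in this order, and use $x^2/v\ge2x-v$ for $v>0$. This gives
$$\liminf_nn\mathcal R_n(\epsilon)\ge\sup_{\text{directions}}\ \inf_{\pi\in\Pi_{\mu_0}}\{2\dot\theta-\mathcal I(\ell,\pi)\}.\tag{12}$$
Directions of scale 1 and arbitrary size form a vector space, on which the expression in braces is concave. In $\pi$ it is affine and continuous on the convex, weakly compact set $\Pi_{\mu_0}\subset L^2$. Under these conditions, the minimax theorem of Fan (1953) allows us to interchange the supremum and the infimum.

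First let $\pi$ be bounded away from zero. Then $V(\cdot,\pi)^{1/2}$ is a Hilbert norm equivalent to $\|\cdot\|$, so it has a minimizer $k^*$ on $\mathcal K$. Put
$$\chi^*=(\pi^{-1}-1)\big(\phi_{k^*}-E[\phi_{k^*}|O]\big).$$
By (3), the inner product of $k^*$ and $k$ belonging to this norm is $\langle k^*+\rho_{\chi^*},k\rangle$. It vanishes for $k\in\mathcal Z^\perp$. Hence $\zeta^*=k^*+\rho_{\chi^*}$ lies in $\mathcal Z$. For $\ell^*=\phi_{k^*}+\chi^*$ we obtain
$$\dot\theta(\zeta^*)=\langle k^*,\zeta^*\rangle=V(k^*,\pi),$$
$$\mathcal I(\ell^*,\pi)=E\big[E[\phi_{k^*}|O]^2+\pi^{-1}\operatorname{Var}(\phi_{k^*}|O)\big]=V(k^*,\pi).$$

We now approximate $(\zeta^*,\chi^*)$ in $L^2$ by directions. Truncate the time component of $\zeta^*$. On $\{\Delta=2\}$, approximate $\chi^*$ by polynomials in $(X,C,Z)$ and subtract their conditional means given $O$. The results have the form (4) with $t=1$. Since $\|\rho_\chi\|^2\le E\chi^2$ by (3), the scores converge too. The supremum over directions is thus at least $\min_{k\in\mathcal K}V(k,\pi)$.

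Bounded functions are dense in $\mathcal K$, because $k_\theta$ is bounded and the projection onto $\mathcal Z$ preserves boundedness. This settles random recording.

Under selection, take any $\pi\in\Pi_{\mu_0}$ and $\iota\in(0,1)$. As $\mathcal I$ increases in $\pi$, the supremum over directions is at least $\min_kV(k,\pi\vee\iota)$. Since $(\pi\vee\iota)/(1+\iota/\mu_0)\in\Pi_{\mu_0}$, this minimum is at least $\mathcal V(\mu_0)/(1+\iota/\mu_0)$. Letting $\iota\downarrow0$ shows that the right side of (12) is at least $\mathcal V(\mu_0)$.

*Comparison with $\|k_\theta\|^2$.* On $\mathcal K$ we have $\|k\|^2=\|k_\theta\|^2+\|k-k_\theta\|^2$. So $\mathcal V(\mu_0)\ge\|k_\theta\|^2$, with equality if $\pi\equiv1$ is allowed.

Conversely, let $\theta=\lambda^\top\beta$ and suppose that $V(k_j,\pi_j)\to\|k_\theta\|^2$ for admissible pairs. Then $k_j\to k_\theta$, so the conditional variances converge in $L^1$. Consequently
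$$E\big[(1-\pi_j)\operatorname{Var}(\phi_{k_\theta}|O)\big]\to0 .$$
On $\{\Delta=2\}$ we have $\phi_{k_\theta}=-\int_0^Ck_\theta\alpha$. Its conditional variance is almost surely positive there, because $g>0$ and $k_\theta\ne0$ almost everywhere. Thus $\pi_j\to1$ in probability on $\{\Delta=2\}$, which forces $\mu_0\ge P(\Delta=2)$. ∎

### A.3 Proof of Section 5

**Proof of Theorem 5.1.** Put
$$t^3=\frac{\mu}{a(0)f(0)g(0)},\qquad\zeta(z)=\lambda^\top\Sigma^{-1}(z-EZ),\qquad v_0=\lambda^\top\Sigma^{-1}\lambda .$$
Then $\dot\theta(\zeta)=E\zeta^2=v_0$. Let $w$ be $\operatorname{Ai}'/\operatorname{Ai}'(0)$ multiplied by a smooth cutoff of fixed shape that falls from 1 to 0 on $[x_0-1,x_0]$. Put $\bar w(x)=\int_x^\infty w$.

The equation $\operatorname{Ai}''=x\operatorname{Ai}$ shows that $w$ satisfies the conditions of Lemma 3.2. It also gives
$$\int_0^\infty(\operatorname{Ai}'^2+x\operatorname{Ai}^2)\,dx=-\operatorname{Ai}(0)\operatorname{Ai}'(0).$$
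Since the Airy function and its derivative decay exponentially, as $x_0\to\infty$,
$$\int\Big(w^2+\frac{w'^2}x\Big)dx\to\frac1{c_{\rm Ai}},\qquad\frac{\int(w^2+x\bar w^2)\,dx}{\bar w(0)^2}\to c_{\rm Ai}.\tag{13}$$

*Lower bound.* Take the direction given by $\zeta$ and by Lemma 3.2 with $\zeta_0=\zeta$. For $k=\zeta w(u/t)$ we have $\|k\|^2\sim v_0ta(0)\int w^2$. In (6), the range $u>x_0t$ contributes $O(1/t)$. Substituting $u=tx$ in the remaining range gives
$$\mu E\chi^2\sim\frac{\mu v_0}{t^2f(0)g(0)}\int\frac{w'^2}x\,dx=v_0ta(0)\int\frac{w'^2}x\,dx .$$
By (11),
$$\mathcal I(\ell,\mu)\le\{1+o(1)\}\,v_0ta(0)\int(w^2+w'^2/x)\,dx .$$

Apply Lemma 3.1 with $D=H(nt)^{-1/2}$. The hypothesis ensures that the left side of (5) tends to zero and that $D=o(\sqrt t)$. Let $n$, $\Lambda$, $H$ and $x_0$ tend to infinity in this order. By (13),
$$\liminf_nnt\,\mathcal R_n(\epsilon)\ge c_{\rm Ai}v_0/a(0).$$

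*Upper bound.* At the centre, $y$ does not depend on $z$. Hence
$$k(u,z)=\frac{\zeta(z)w(u/t)}{\int_0^1w(v/t)a(v)y(v)\,dv}$$
belongs to $\mathcal K$. Bounding the conditional variance by a second moment gives
$$V(k,\mu)\le\|k\|^2+\frac1\mu E\int_0^1F_2(u)g(u)\Big(\int_u^1ka\Big)^2du\sim\frac{v_0}{ta(0)}\cdot\frac{\int(w^2+x\bar w^2)\,dx}{\bar w(0)^2}.$$
Apply Lemma 3.4 at scale $x_0t$. Let $n\to\infty$, then $\epsilon\downarrow0$, then $x_0\to\infty$. By (13), the result matches the lower bound. Thus $\mathcal R_n\simeq c_{\rm Ai}v_0/\{nta(0)\}$, which is the stated expression. ∎
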